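\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}

\title{Robust estimation of $U$-statistics without a confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joly and Lugosi showed that the inequalities of Hoeffding and of Arcones and Gin\'e for bounded $U$-statistics can be matched under finite variance, by an estimator that depends on the confidence level $\delta$. We prove that for kernels of order $m\ge2$ with unknown degeneracy this dependence cannot be removed, even if a bound on the variance is known. Under a known bound on any moment of order $p>1$, we determine up to constants the factor lost by the best single estimator. For $m=p=2$ and all $\delta\ge e^{-n}$ it is $n^{1/4}/\sqrt{\log n}$. We also find which known tail bounds keep the loss bounded over this range. For $m=2$ and tails $e^{-\phi(x)}$, with $\phi$ concave and regular, the condition is $\liminf\phi(e^{\phi(x)})/x>0$, so the threshold is a functional square root of the logarithm. For $m\ge3$ and tails $e^{-x^\alpha}$, it is $\alpha>(m-2)/(2m-2)$.
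\end{abstract}

\section{Introduction}

A useful feature of $U$-statistics is that they profit from degeneracy without being tuned to it. Let $X_1,\ldots,X_n$ be independent with law $P$, and let $h$ be a symmetric integrable kernel of $m$ variables, $2\le m\le n$. We wish to estimate $m_h=\E h(X_1,\ldots,X_m)$. In the Hoeffding decomposition
\[
h(x_1,\ldots,x_m)=m_h+\sum_{\emptyset\ne D\subset\{1,\ldots,m\}}h_D(x_D)~,
\]
each $h_D$ has mean zero in each of its variables \citep{PeGi99}. We say that $h$ has \emph{rank at least $q$} if $h_D=0$ almost surely whenever $|D|<q$. Every kernel has rank at least $1$, and rank $m$ means that $h-m_h$ is canonical.

Write $t=\log(1/\delta)$. If $|h|\le1$ and $h$ has rank at least $q$, the inequalities of \citet{Hoe63} and \citet{ArGi93}, applied to the terms of the decomposition, show that the $U$-statistic $U_n(h)$ satisfies
\begin{equation}\label{eq:classical}
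\prob{|U_n(h)-m_h|>K(t/n)^{q/2}}\le e^{-t}~,\qquad 1\le t\le n~,
\end{equation}
where $K$ depends only on $m$. The same statistic serves for all $q$ and all $t$. For unbounded kernels further terms appear, see \citet{GiLaZi00} and \citet{Ad06}.

\citet[Theorem 1]{JoLu16} recovered \eqref{eq:classical}, for $t$ up to a constant multiple of $n$, under a variance bound alone. Their Theorem 3 gives the rate $(t/n)^{m(p-1)/p}$ for canonical kernels with a moment of order $p\in(1,2]$. Their median-of-means estimator does not use $q$. It does use $t$, which they point out as a drawback. In this paper we determine when this drawback can be removed.

The univariate case suggests that a known variance bound should suffice. Indeed, \citet{DLLO16} show that for $m=1$ no estimator is sub-Gaussian at all levels when the variance is unknown, but that one exists when the variance is known. The same method works for kernels of known rank. It cannot be made to work when the rank is unknown, for the following reason.

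\medskip\noindent{\bf Example.} Let $m=2$, and think of the values $h(X_i,X_j)$ as a matrix. Suppose that a proportion $k/n$ of the population produces rows with entries of size $\sqrt{n/k}$. These rows move the mean by about $\sqrt{k/n}$. If $k$ is a large constant, an estimator with error $O(n^{-1/2})$ at a fixed level must take them into account. However, the same rows can occur under a law that makes the kernel canonical. It suffices that each row be cancelled by very large entries in rare columns, which the sample may miss. To keep the variance bounded, this law must make the rows rarer by a power of $n$. The misleading sample then has probability $n^{-O(k)}$. On it the error is of order $n^{-1/2}$, whereas \eqref{eq:classical} asks for $(\log n)/n$.

\medskip
Our main results make this obstruction precise and show that it is sharp. Theorem \ref{thm:moment} gives the order of the best constant $K$ that one estimator can achieve for all ranks and all $t\le T$, under a known moment bound. With two moments, $K$ stays bounded exactly when $T=O(\log n)$. No finite number of moments allows $T=n$. Theorems \ref{thm:two} and \ref{thm:weibull} identify the tail bounds that do, among regular concave exponents for $m=2$ and among Weibull tails for $m\ge3$. For $m=2$ the threshold lies strictly between log-normal and Weibull tails. For $m\ge3$ it is the Weibull exponent $(m-2)/(2m-2)$.

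Later work on robust $U$-statistics includes matrix-valued kernels \citep{MiWe20} and randomized or incomplete versions of the median of means \citep{LaClBe19,HiLe26}. Limits of adaptive confidence intervals for a univariate mean are studied by \citet{HaMiNd26}. To our knowledge, adaptation to the rank and the level together has not been considered. Our lower bounds use a change of measure in the manner of \citet{BrLo96} and \citet{DLLO16}. The new element is an unobserved atom that makes the kernel canonical. The upper bounds combine trimming with the method of \citet{Le90}. For $m\ge3$ they also need an inequality for degenerate $U$-statistics whose observed values are small (Lemma \ref{lem:seen}). We make no claim of computational efficiency.

Section \ref{sec:moment} treats moment bounds and Section \ref{sec:tails} treats tail bounds. The Appendix collects standard inequalities and analyzes the trimmed estimator.

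\section{Bounded moment of order $p$}\label{sec:moment}

A \emph{model} is a pair $(P,h)$ on any measurable space. For $1<p<\infty$, let $M_p=\|h-m_h\|_{L^p(P^m)}$, and let $\M_p$ be the class of models with $M_p\le1$. Put
\[
\beta=1-1/p~,\qquad \gamma=\min(\beta,1/2)~.
\]
For a class $\M$ and $1\le T\le n$, let $K_n(\M,T)$ be the infimum of the numbers $K$ for which a single estimator $\widehat U$ satisfies
\begin{equation}\label{eq:goal}
\prob{|\widehat U-m_h|>K(t/n)^{q\gamma}}\le e^{-t}
\end{equation}
for all $t\in[1,T]$, all $q\le m$ and all models in $\M$ of rank at least $q$. The estimator may depend on $n$, $T$ and $\M$. Our lower bounds also allow it to know $h$, while our estimators use only the values of $h$ on the sample. Positive constants $c,C,C_0,\ldots$ depend only on $m$ and the class. Those without a subscript may change from line to line.

\begin{theorem}\label{thm:moment}
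Let $n\ge m\ge2$, $1<p<\infty$ and $1\le T\le n$. Then $c\,\Gamma\le K_n(\M_p,T)\le C\,\Gamma$, where
\[
\Gamma=1+\max_{1\le q<m}\left[n^{\gamma}\left(\frac{T\wedge n^{1-q/m}}{n\log n}\right)^{\beta}\right]^q~.
\]
\end{theorem}

We record two consequences of the formula.

\begin{cor}
For $p\le2$, the sequence $K_n(\M_p,T_n)$ is bounded if and only if $T_n=O(\log n)$. For $p>2$ the condition is $T_n=O(n^{(p-2)/(2p-2)}\log n)$. Moreover,
\[
K_n(\M_2,n)\asymp n^{\lfloor m^2/4\rfloor/(2m)}(\log n)^{-\lfloor m/2\rfloor/2}~.
\]
\end{cor}

\subsection{The lower bound}

Let $a,b\in(0,1/4]$ and $0<\eta\le a\wedge b$. On $\{0,1,2\}$ define two laws and two functions by
\begin{align*}
P&=(1-a,\ a,\ 0)~, & u&=\Big(1,\ 1,\ -\frac{1-b}{b}\Big)~,\\
Q&=\big((1-b)(1-\eta),\ (1-b)\eta,\ b\big)~, & v&=\Big(0,\ \frac1a,\ -\frac{(1-b)\eta}{ab}\Big)~.
\end{align*}
For $1\le q<m$, let $h$ be the average, over all permutations of the variables, of
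\[
u^{\otimes m}-(u-v)^{\otimes q}\otimes u^{\otimes(m-q)}~.
\]
Under $Q$ both $u$ and $v$ are centered, so $h$ has mean $0$ and rank $m$. Under $P$ we have $u=1$ almost surely and $1-v$ is centered, so $h$ has mean $1$ and rank $q$.

\citet{JoLu16} require degeneracy at every point rather than almost surely. Our example meets this requirement when $q=1$. For $q>1$ it does so after the first model is restricted to $\{0,1\}$, which makes no difference to an estimator that evaluates $h$ only on the sample.

\begin{lemma}\label{lem:lower}
Suppose that $(P,\Delta h)$ and $(Q,\Delta h)$ belong to $\M$ for some $\Delta>0$. If
$1+2nb+4na\log(a/\eta)\le t\le T$, then
\[
K_n(\M,T)\ge\frac{\Delta}{n^{-q\gamma}+(t/n)^{m\gamma}}~.
\]
\end{lemma}

\begin{proof}
Let $\widehat U$ satisfy \eqref{eq:goal}, and let $E=\{|\widehat U-\Delta|\le Kn^{-q\gamma}\}$. Then $P^n(E)\ge1-1/e$. With $P^n$-probability at least $3/4$, the sample lies in $\{0,1\}^n$ and contains at most $4na$ ones. The likelihood ratio $Q^n/P^n$ of such a sample is at least $(1-b)^n(\eta/a)^{4na}\ge e^{1-t}$. Since $3/4-1/e>1/e$, we get $Q^n(E)>e^{-t}$. Hence $E$ meets the event $\{|\widehat U|\le K(t/n)^{m\gamma}\}$, and the bound follows.
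\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:moment}]
First take the kernel $(x_1+\cdots+x_m)/m$. For $p\le2$, compare $X=0$ with $n^{1/p}$ times a Bernoulli$(c/n)$ variable. For $p>2$, compare Bernoulli variables with means $1/2$ and $1/2+c/\sqrt n$. For small $c$ these models lie in $\M_p$, their means differ by $cn^{-\gamma}$, and the laws of the samples are at total variation distance less than $1-2/e$. Thus $K_n(\M_p,T)\ge c$.

Now fix $q<m$ and let $t=T\wedge n^{1-q/m}$. We may assume $t\ge\log n\ge2$, since otherwise the $q$-th term of $\Gamma$ is bounded. Take
\[
a=b=\frac{ct}{n\log n}~,\qquad \eta=a^{mp}~.
\]
As $\log(1/a)\le\log(n/c)$, the condition on $t$ in Lemma \ref{lem:lower} holds for small $c$.

Under $P$, $\|h-1\|_p\le\|1-v\|_p^q\le(2a^{-\beta})^q$. Under $Q$, we have $|u|,|v|\le1/a$ and $\|v\|_p\le2\eta^{1/p}/a=2a^{m-1}$. Before symmetrization, $h$ is a signed sum of at most $2^m$ products, each containing a factor $v$. Hence $\|h\|_p\le2^{m+1}$ under $Q$. We may therefore take $\Delta=2^{-m-1}a^{q\beta}$. Since $(t/n)^m\le n^{-q}$, the lemma gives $K_n(\M_p,T)\ge\Delta n^{q\gamma}/2$, as required.
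\end{proof}

\subsection{The upper bound}

Split the sample into $m$ groups of size $N=\lfloor n/m\rfloor$. Evaluating $h$ at one point from each group gives an array indexed by $\{1,\ldots,N\}^m$. For real $k\ge0$, a \emph{$k$-box} is a nonempty set $G=G_1\times\cdots\times G_m$ with $|G_j|\ge N-k$ for all $j$. Let $U(G)$ be the average of the array over $G$. For $0<k\le N/8$, define
\[
\widehat U_k=\min_G\max_{G'}U(G\cap G')~,
\]
where $G$ and $G'$ range over $k$-boxes. This is a version of the trimmed mean \citep[see][]{LuMe21}. We analyze it through the property that \citet{StChVa18} call resilience.

\begin{prop}\label{prop:trim}
Let $h$ have rank at least $q$ and $M_p<\infty$. For $t\ge1$ and $0<k\le N/8$, put
\[
\rho=(t/N)^\gamma+e^{C_*t/k}(k/N)^\beta~,
\]
where $C_*$ is a suitable constant. With probability at least $1-e^{-t}$ there is a $k$-box $G$ such that every $4k$-box $H\subset G$ satisfies
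\[
|U(H)-m_h|\le CM_p(\rho^q+\rho^m)~.
\]
On this event the same bound holds for $|\widehat U_k-m_h|$.
\end{prop}

The proof is in the Appendix. We also use the median $\overline U$ of the $N$ independent diagonal entries of the array. On a class where $M_p$ is bounded, Markov's inequality and \eqref{eq:median} give a constant $C_0$ with
\begin{equation}\label{eq:crude}
\prob{|\overline U-m_h|>C_0}\le e^{-3n}~.
\end{equation}

The next lemma is the interval method of \citet{Le90} and \citet{DLLO16}, with the intervals indexed by their length.

\begin{lemma}\label{lem:combine}
Let $M_p$ be bounded on $\M$, let $r_0\in(0,1)$ be a constant, and let $L\ge1$. Suppose that for each $r\in(0,r_0]$ there is an estimator $S_r$ such that
\begin{equation}\label{eq:scale}
\prob{|S_r-m_h|>Lr}\le C\exp\big(-cnr^{1/(q\gamma)}\big)+e^{-T}/n
\end{equation}
for all $q$ and all models in $\M$ of rank at least $q$. Then $K_n(\M,T)\le C'L$.
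\end{lemma}

\begin{proof}
Let $r_j=2^{-j}r_0$ for $0\le j\le\lceil m\log_2n\rceil$. Let $I_j$ be the closed interval with center $S_{r_j}$ and radius $Lr_j$, and let $I_{-1}$ have center $\overline U$ and radius $C_0$. Define $\widehat U$ as the midpoint of the last nonempty intersection $I_{-1}\cap\cdots\cap I_j$.

Given $q$ and $t\le T$, put $r=(At/n)^{q\gamma}$ for a large constant $A$. If $r>r_0$, use $\widehat U\in I_{-1}$ and \eqref{eq:crude}. Otherwise $n\ge A$, and there is a $j$ with $r\le r_j<2r$. The numbers $nr_i^{1/(q\gamma)}$, $0\le i\le j$, form a geometric sequence and are all at least $At$. Thus $m_h$ lies in $I_{-1}\cap\cdots\cap I_j$ except with probability
\[
e^{-3n}+Ce^{-cAt}+(m\log_2n+2)e^{-T}/n\le e^{-t}~.
\]
In that case $\widehat U\in I_j$, and so $|\widehat U-m_h|\le4Lr$.
\end{proof}

By enlarging $C$, we need only check \eqref{eq:scale} when $nr^{1/(q\gamma)}\ge1$. If $t$ is given, $\widehat U_t$ (or $\overline U$ when $t>N/8$) attains \eqref{eq:goal} on $\M_p$ for all $q$ with $K\le C$. If $q$ is given, the proof above with $S_r=\widehat U_k$, $k=nr^{1/(q\gamma)}$, attains it for all $t$. The loss in Theorem \ref{thm:moment} thus occurs only when neither is given.

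\begin{proof}[Proof of the upper bound in Theorem \ref{thm:moment}]
We may assume $T\ge\log n$, because $K_n$ is nondecreasing in $T$ and $\Gamma\le2$ at $T=\log n$. We verify \eqref{eq:scale} with $L=C\Gamma$. If $\Gamma r\ge1$, take $S_r=\overline U$. Suppose from now on that $\Gamma r<1$.

Put $t_q=nr^{1/(q\gamma)}\wedge2T$ and $\eps=t_m/n$. Let $d$ be the least $q$ with $t_q\ge1$; if there is none, there is nothing to prove. It is enough to find $k$ such that, for every $q\ge d$, the number $\rho$ of Proposition \ref{prop:trim} at $t=t_q$ satisfies $\rho^q\le C\Gamma r$. Indeed, then $\rho^m\le C\rho^q$, and we may take $S_r=\widehat U_k$. The first term of $\rho$ contributes $(t_q/N)^{q\gamma}\le Cr$.

If $d=m$, take $k=t_m$. If $d<m$, take
\[
k=t_d+\frac{At_m}{\log(1/\eps)}~,\qquad A=1+2mC_*/\beta~.
\]
For small $r_0$ we have $\log(1/\eps)\ge A$ and $k\le2t_m\le N/8$. For $q=d$ the exponential factor in $\rho$ is bounded. For $q>d$ it is at most $\eps^{-C_*/A}$, so the second term of $\rho$ contributes at most $C\eps^{(d+1/2)\beta}$ to $\rho^q$. In both cases,
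\[
\rho^q\le Cr+C\big(\eps/\log(1/\eps)\big)^{d\beta}~.
\]
Since $r\ge n^{-d\gamma}\vee\eps^{m\gamma}$, it remains to show that
\[
F(\eps)=\frac{(\eps/\log(1/\eps))^{d\beta}}{n^{-d\gamma}\vee\eps^{m\gamma}}\le C\Gamma
\qquad\text{for }\eps\le\frac{2T}n\wedge\frac1e~.
\]
If $\eps\le n^{-d/m}$, this follows from $\log(1/\eps)\ge(\log n)/m$ and $\eps\le2(T\wedge n^{1-d/m})/n$. Otherwise $F(\eps)=e^{(m\gamma-d\beta)y}y^{-d\beta}$ with $y=\log(1/\eps)\ge1$. When $m\gamma\le d\beta$, this is at most $1$. When $m\gamma>d\beta$, it is increasing in $y$ up to a constant factor. Then $F(\eps)\le CF(n^{-d/m})$, and the first case applies.
\end{proof}

\section{Kernels with moments of all orders}\label{sec:tails}

Call $\phi:[0,\infty)\to[0,\infty)$ \emph{regular} if it is continuous, increasing and concave, $\phi(0)=0$, and $x^se^{-\phi(x)}$ is eventually nonincreasing for every $s>0$. Let $\T(\phi)$ be the class of models with
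\[
\prob{|h(X_1,\ldots,X_m)-m_h|>x}\le2e^{-\phi(x)}\qquad\text{for all }x\ge0~.
\]
In this section $\gamma=1/2$ and $K_n(\phi)=K_n(\T(\phi),n)$. Thus $K_n(\phi)$ is bounded exactly when one estimator reproduces \eqref{eq:classical} in full. The variance is bounded on $\T(\phi)$, and we use Proposition \ref{prop:trim} and Lemma \ref{lem:combine} with $p=2$.

Both lower bounds come from Lemma \ref{lem:lower} with $q=1$. For large $x$ and $b\le1/4$, take
\[
a=e^{-\phi(x)}/m~,\qquad \Delta=ax~,\qquad y=xb^{1-m}~,\qquad \eta=e^{-\phi(y)}/m~.
\]
Then $\eta\le a$ and $\eta\le y^{-3}\le b^mx^{-3}$, and $\Delta\to0$ as $x\to\infty$. Under $P$, $|\Delta h-\Delta|$ is at most $x$, and it equals $\Delta$ unless some argument is $1$. The latter event has probability at most $e^{-\phi(x)}$. Under $Q$, $|\Delta h|$ is at most $y$, and it is at most $x\eta b^{-m}\le x^{-2}$ unless some argument is $1$. This now has probability at most $e^{-\phi(y)}$. So both models lie in $\T(\phi)$. Letting $n\to\infty$ in Lemma \ref{lem:lower}, we obtain
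\begin{equation}\label{eq:taillower}
\liminf_{n\to\infty}K_n(\phi)\ge\Delta\,\big(2b+4a\,\phi(xb^{1-m})\big)^{-m/2}
\end{equation}
whenever the quantity in parentheses is less than $1$.

\subsection{Kernels of order two}

\begin{theorem}\label{thm:two}
Let $m=2$ and let $\phi$ be regular. If
\begin{equation}\label{eq:half}
\liminf_{x\to\infty}\frac{\phi(e^{\phi(x)})}{x}>0~,
\end{equation}
then $K_n(\phi)$ is bounded. Otherwise $K_n(\phi)\to\infty$.
\end{theorem}

The equation $\phi(e^{\phi(x)})=x$ says that $\phi\circ\phi=\log$. In other words, $\phi^{-1}$ is a half-exponential function, as studied by \citet{Kn50}. Condition \eqref{eq:half} fails if $\phi(x)=(\log x)^A$ for large $x$, whatever $A>1$ is. It holds for $x^\alpha$ with any $\alpha\in(0,1]$, and even for $\exp(\sqrt{\log x})$.

\begin{proof}
In \eqref{eq:taillower} take $b=\Delta/A$ with $A\ge1$. Then $x/b=2Ae^{\phi(x)}$, and by concavity the right-hand side is at least
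$\big(2/A+8A\phi(e^{\phi(x)})/x\big)^{-1}$.
If \eqref{eq:half} fails, this tends to $A/2$ along a sequence of values of $x$. As $A$ is arbitrary, $K_n(\phi)\to\infty$.

Now suppose that $\phi(e^{\phi(x)})\ge c_0x$ for large $x$. For small $r$ we construct $S_r$ with error at most $Cr$, except with probability $Ce^{-cnr^2}$ in general and $Ce^{-cnr}$ in rank $2$. Lemma \ref{lem:combine} then applies. We may assume $n\ge4$.

Compute $\overline U$ from half of the sample and condition on it. By \eqref{eq:crude} we may assume $|\overline U-m_h|\le C_0$. Split the other half into rows $X_1,\ldots,X_N$ and columns $Y_1,\ldots,Y_N$. By Proposition \ref{prop:trim}, $\widehat U_{Nr^2}$ meets the general requirement and $\widehat U_{2Nr}$ meets the requirement in rank $2$. If $Nr^2<1$, use the latter. If $Nr^2\ge1$, we choose between them by a test.

\medskip\noindent\emph{The test.}
For large $s$, regularity gives
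\begin{equation}\label{eq:excess}
\E(|h-m_h|-s)_+\le2\int_s^\infty e^{-\phi(x)}dx\le se^{-\phi(s)}~.
\end{equation}
Let $R$ be the large solution of $Re^{-\phi(R)}=r$. Then $R\le1/r$ and $\phi(R/r)\ge c_0R$.

Put $g=h-\overline U$. Let $\mu(x)$ be the mean of $g(x,Y)$ clipped to $[-r^{-1/2},r^{-1/2}]$, and let $\nu(x)=\prob{|g(x,Y)|>r^{-1/2}}$. Let $\hat\mu_i$ and $\hat\nu_i$ be their empirical versions in row $i$. By the Hoeffding and Chernoff bounds, for all $i$,
\begin{equation}\label{eq:rows}
|\hat\mu_i-\mu(X_i)|\le1\quad\text{and}\quad
\nu(X_i)\le r\ \Rightarrow\ \hat\nu_i\le2r\ \Rightarrow\ \nu(X_i)\le4r~,
\end{equation}
except with probability $CNe^{-cNr}$. The factor $N$ can be absorbed because $Nr\ge\sqrt N$. With $\psi(y)=y_+\wedge R$, set
\[
Z=\frac1N\sum_{i=1}^N\psi(|\hat\mu_i|-C_0-4)\IND{\hat\nu_i\le2r}~,\qquad C_1=32/c_0~.
\]
Let $S_r=\widehat U_{Nr^2}$ if $Z>C_1r$, and $S_r=\widehat U_{2Nr}$ otherwise.

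\medskip\noindent\emph{Rank two.}
On \eqref{eq:rows}, the $i$-th summand of $Z$ is at most $W(X_i)$, where
$W(x)=\psi(|\mu(x)|-C_0-3)\IND{\nu(x)\le4r}$.
For $0\le y\le R$, put $s=(y+1)/(4r)$ and $e_s(x)=\E(|h(x,Y)-m_h|-s)_+$. Almost every row has $\E h(x,Y)=m_h$. Hence, when $\nu(x)\le4r$,
\[
|\mu(x)|\le C_0+(s+C_0)\nu(x)+e_s(x)\le C_0+y+2+e_s(x)~.
\]
So $W(x)>y$ forces $e_s(x)>1$, and \eqref{eq:excess} gives $\prob{W>y}\le se^{-\phi(s)}$. For small $r$ we have $se^{-\phi(s)/2}\le1/(4s)\le r$. By concavity,
\[
\phi(s)\ge\frac{y+1}{4R}\,\phi(R/r)\ge\frac{c_0y}4~.
\]
Therefore $\prob{W>y}\le re^{-c_0y/8}$ for all $y\ge0$, and $\E e^{c_0W/16}\le1+r$. It follows that the average of the $W(X_i)$ exceeds $C_1r$ with probability at most $e^{-Nr}$. Thus the test selects $\widehat U_{2Nr}$ with the required probability.

\medskip\noindent\emph{General kernels.}
Let $f(x)=\E h(x,Y)-m_h$, $C_2=2C_0+6$ and $\kappa=\E\psi(|f|-C_2)$.

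Suppose first that $\kappa\ge(2C_1+2)r$. Call $x$ typical if $\nu(x)\le r$ and $|\mu(x)-f(x)|\le C_0+1$. Every moment of $g$ is bounded by a constant, so by Markov's inequality $X$ is typical with probability at least $1-r^2$ for small $r$. On \eqref{eq:rows}, the $i$-th summand of $Z$ is at least $\psi(|f(X_i)|-C_2)\IND{X_i\text{ typical}}$. These variables lie in $[0,R]$ and have mean at least $\kappa-r$. By Chernoff's bound their average exceeds $C_1r$, except with probability $e^{-Nr/(8R)}\le e^{-Nr^2/8}$. The test then selects $\widehat U_{Nr^2}$.

Suppose next that $\kappa<(2C_1+2)r$. We show that $\widehat U_{2Nr}$ is also accurate, so that either choice will do. By Jensen's inequality and \eqref{eq:excess}, $\E(|f|-C_2)_+\le\kappa+r\le Cr$. Hence, for a large constant $C_3$,
\[
\prob{|f|>C_3}\le r/2\qquad\text{and}\qquad\big|\E f\IND{|f|\le C_3}\big|\le Cr~.
\]
Except with probability $Ce^{-cNr^2}$, each group has at most $Nr$ points with $|f|>C_3$, and the sum of $f$ over its other points is at most $CNr$ in absolute value. Deleting up to $4Nr$ further points changes this sum by at most $4C_3Nr$. Intersect the box of points with $|f|\le C_3$ with the box that Proposition \ref{prop:trim} gives for $h_{\{1,2\}}$ and $k=t=Nr$. The result is a $2Nr$-box inside which every $4Nr$-box $H$ has $|U(H)-m_h|\le Cr$. Hence $|\widehat U_{2Nr}-m_h|\le Cr$.
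\end{proof}

\subsection{Kernels of higher order}

\begin{theorem}\label{thm:weibull}
Let $m\ge3$ and $\phi(x)=x^\alpha$ with $0<\alpha\le1$. If $\alpha>\frac{m-2}{2m-2}$, then $K_n(\phi)$ is bounded. Otherwise $K_n(\phi)\to\infty$.
\end{theorem}

In particular, $\alpha=1/2$ suffices for every order. The $U$-statistic itself fails for every $\alpha<1$: for an additive kernel, one observation can move it by order $t^{1/\alpha}/n$ with probability $e^{-t}$.

The proof needs a bound for degenerate $U$-statistics on the event that the observed values are small. It replaces the norm of the kernel by the geometric mean of that norm and the observed size.

\begin{lemma}\label{lem:seen}
Let $g\in L^p$, $p\ge1$, be a kernel of $\ell\le m$ variables with mean zero and rank at least $d$, where $1\le d\le\ell$. Let $V$ be the average of the array of values of $g$ on $\ell$ independent groups of $w$ points. Then, for all $s>0$,
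\[
\E\big[V^2\IND{\text{all entries lie in }[-s,s]}\big]\le Cs\|g\|_p\,w^{m/p-d}~.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ index the $\ell w$ points. Call $A\subset\Omega$ clean if all entries formed from points of $A$ lie in $[-s,s]$. Let $F(A)$ be $w^{-\ell}$ times the sum of these entries if $A$ is clean, and $0$ otherwise. We have to bound $\E[VF(\Omega)]$.

By the Hoeffding decomposition, $V=\sum_{|D|\ge d}w^{-|D|}\sum_Ig_D(X_I)$, where $I$ consists of one point from each group in $D$. The variable $g_D(X_I)$ is orthogonal to every bounded function that ignores a point of $I$. Hence
\[
\E[g_D(X_I)F(\Omega)]=\E[g_D(X_I)\nabla_IF]~,\qquad
\nabla_IF=\sum_{I'\subset I}(-1)^{|I'|}F(\Omega\setminus I')~.
\]

We claim that $\sum_I|\nabla_IF|\le Cs$ for every sample. Consider the inclusion-minimal sets of at most $\ell$ points whose deletion leaves a clean set. Each of them can be found by repeatedly deleting one of the $\ell$ points of the first remaining entry outside $[-s,s]$. So there are at most $\ell^\ell$ of them, and their union $Y$ has bounded size.

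For $|I'|\le\ell$, whether $\Omega\setminus I'$ is clean depends only on $I'\cap Y$. Fix $I'\cap Y$ in $\nabla_IF$ and sum over $I'\setminus Y$. Only entries that lie in $[-s,s]$ and involve every point of $I\setminus Y$ survive. Thus $|\nabla_IF|\le2^\ell s\,w^{-|I\setminus Y|}$. Summing over $I$ gives at most $2^\ell s(|Y|+1)^\ell$, which proves the claim.

The lemma follows, since $\E\max_I|g_D(X_I)|\le Cw^{m/p}\|g\|_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weibull}]
Suppose that $\alpha\le(m-2)/(2m-2)$, and take $b=\Delta^{2/m}/A$ in \eqref{eq:taillower}, with $A\ge1$. Then $a\phi(xb^{1-m})\le A^mx^{\alpha-1}\Delta^{2/m}$. Letting $x\to\infty$ gives $\liminf K_n(\phi)\ge(A/2)^{m/2}$, so $K_n(\phi)\to\infty$.

For the converse we may assume $\alpha\le1/2$, at the cost of replacing the factor $2$ in the tail bound by $6$. Set
\[
\kappa=1+\alpha(m-1)-m/2>0~,\qquad \xi=\frac{\kappa}{4m}~,\qquad s_0=(\log n)^{2/\alpha}~.
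\]
Among the boxes whose entries lie in an interval of length $2s_0$, choose a $k$-box $H$ with $k$ as small as possible. Let $\widetilde U=U(H)$. We claim that, for large $n$ and rank at least $q$,
\begin{equation}\label{eq:claim}
\prob{|\widetilde U-m_h|>C(t/n)^{q/2}}\le3e^{-t}~,\qquad 1\le t\le n^{1-1/(2m)}~.
\end{equation}

The claim implies \eqref{eq:scale} with $L=C$, and hence the theorem. Indeed, if $nr^2\le6$, take $S_r=\widetilde U$ and $n'=n$. Otherwise, let $S_r$ be the median of the values of $\widetilde U$ on $\lfloor n/n'\rfloor$ disjoint subsamples of size $n'=\lceil6/r^2\rceil$, and use \eqref{eq:median}. In both cases \eqref{eq:claim} is applied with sample size $n'$ and $t=n'r^{2/q}\le n'(7/n')^{1/m}$. This is allowed, because $t\ge1$ forces $n'$ to be large when $r_0$ is small.

To prove \eqref{eq:claim}, assume $m_h=0$ and put $\eps=t/n$. A \emph{partial tuple} $I$ is a nonempty set of sample points from distinct groups. There are at most $n^m$ of them. Let $B_I$ be the $L^{m/\xi}$ norm of the section $h(X_I,\cdot)$, with $B_I=|h(X_I)|$ when $|I|=m$.

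\medskip\noindent\emph{Step 1: few points cause the large sections.}
By Jensen's inequality, $\|B_I\|_y\le\|h\|_y\le Cy^{1/\alpha}$ for $y\ge m/\xi$. Hence $\prob{B_I>s}\le Ce^{-cs^\alpha}$. Let $s\in\{s_0,2s_0,4s_0,\ldots\}$. Disjoint tuples are independent, so the probability that $j$ disjoint partial tuples have $B_I>s$ is at most
\[
(Cn^me^{-cs^\alpha})^j\le e^{-2c_1js^\alpha}~.
\]
(This disjointness argument is standard for upper tails, see \citealp{JaRu02}.) With $j=\lceil t/(c_1s^\alpha)\rceil$, the bound is at most $e^{-t-c_1s^\alpha}$, and its sum over $s$ is at most $e^{-t}$.

Outside this event, the points of a maximal disjoint family form a set $R_s$ that meets every $I$ with $B_I>s$, and $|R_s|\le Cts^{-\alpha}$. Replacing $R_s$ by $\bigcup_{s'\ge s}R_{s'}$, we may assume that these sets are nested. The \emph{height} of a point is the least $s$ for which it is not in $R_s$. If all points of $I$ have height at most $s$, then $B_I\le s$.

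For large $n$, the points of height $s_0$ form a $t$-box $G^0$ on which $|h|\le s_0$. Hence $H$ is a $t$-box. It meets $G^0$, so $|h|\le3s_0$ on $H$.

\medskip\noindent\emph{Step 2: small subarrays.}
Let $w=\lfloor N/(t\log^2n)\rfloor$. A \emph{grid} for $I$ is a choice of $w$ points in each group that $I$ does not meet. If $|I|<q$, the section $h(X_I,\cdot)$ almost surely has mean zero and rank at least $q-|I|$. Call a grid bad if all entries of the section on it lie in $[-3s_0,3s_0]$ and their average $V$ satisfies
\[
V^2>C_4s_0B_I\,w^{\xi-(q-|I|)}~.
\]
For large $C_4$, Lemma \ref{lem:seen} shows that a fixed grid is bad with probability at most $1/8$, given $X_I$. By \eqref{eq:grid}, except with probability $n^me^{-\lfloor N/w\rfloor/32}\le e^{-t}$, at most a quarter of the grids are bad for every such $I$.

\medskip\noindent\emph{Step 3: averages of sections.}
Let $H'\subset H$ be any $3t$-box whose points have height at most $s$. For a partial tuple $I$ of points of $H'$, let $u(I)$ be the average of the entries of $H'$ that involve all points of $I$. Put $a_j=\max_{|I|=j}|u(I)|$. We show by downward induction that
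\begin{equation}\label{eq:sections}
a_j^2\le Cs_0s\,w^{\xi-(q-j)}~,\qquad1\le j\le m~.
\end{equation}
For $j\ge q$ this follows from $a_j\le3s_0$.

Let $|I|=j<q$, and draw a grid for $I$ uniformly inside $H'$. Such grids form a proportion at least $1-3mtw/N\ge1/2$ of all grids. By Step 2, with probability at least $1/2$ the average $V$ satisfies $V^2\le C_4s_0s\,w^{\xi-(q-j)}$.

Under this draw, $V$ has mean $u(I)$ and variance at most $C\sum_{l\ge1}w^{-l}a_{j+l}^2$. To see this, write the averaging weights in each group as the uniform weights plus a centered vector $\zeta$. These vectors are independent, and $\E\langle\zeta,y\rangle^2$ is at most $1/w$ times the average of the $y_i^2$. In the expansion of their tensor product, the terms are orthogonal, and a term with $l$ centered factors has second moment at most $w^{-l}a_{j+l}^2$. Chebyshev's inequality now gives
\[
u(I)^2\le Cs_0s\,w^{\xi-(q-j)}+C\sum_{l\ge1}w^{-l}a_{j+l}^2~,
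\]
and \eqref{eq:sections} follows.

Recall that $1/w\le C\eps\log^2n$, $a_1\le3s_0$ and $\alpha\le1/2$. For large $n$ we conclude that
\begin{equation}\label{eq:row}
a_1\le n^\xi\min\big\{1,(s\eps^{q-1})^{1/2}\big\}\le n^\xi(s\eps^{q-1})^\alpha~.
\end{equation}

\medskip\noindent\emph{Step 4: restoring the trimmed points.}
Let $G$ be the box of Proposition \ref{prop:trim} with $k=t$. The sum of the entries of the $3t$-box $H\cap G\cap G^0$ is at most $CN^m\eps^{q/2}$ in absolute value. Add the other points of $H$ one at a time, in order of increasing height. By \eqref{eq:row}, applied to the box just obtained, a point of height $s$ changes the sum by at most $N^{m-1}n^\xi(s\eps^{q-1})^\alpha$.

At most $Ct(s_0/s)^\alpha$ points of height $s$ are added, and only $O(\log n)$ heights occur. Since $1+\alpha(q-1)\ge q/2+\kappa$ and $\eps\le n^{-1/(2m)}$, the total change is at most
\[
N^mn^{2\xi}\eps^{1+\alpha(q-1)}\le N^m\eps^{q/2}~.
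\]
Dividing by $|H|\ge(N/2)^m$ proves \eqref{eq:claim}.
\end{proof}

\section{Appendix}

\subsection{Standard inequalities}

Suppose that each of $j$ independent estimators misses a given interval with probability at most $\pi$. A union bound over sets of $\lceil j/2\rceil$ estimators gives
\begin{equation}\label{eq:median}
\prob{\text{their median misses the interval}}\le(4\pi)^{j/2}~.
\end{equation}

Let $Z$ be the average of a $[0,1]$-valued statistic over all choices of $w$ points from each of several independent i.i.d.\ groups of size $N$. Then $Z$ is an average of means of $\lfloor N/w\rfloor$ independent terms. By \citet[Section 5]{Hoe63},
\begin{equation}\label{eq:grid}
\prob{Z>\E Z+x}\le e^{-2\lfloor N/w\rfloor x^2}~,\qquad x>0~.
\end{equation}

Finally, let $Z_i$ be independent random elements of a separable $L^p$ space, $1<p<\infty$. If they are centered, the type inequality states that
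\begin{equation}\label{eq:type}
\E\Big\|\sum Z_i\Big\|^{p\wedge2}\le C\sum\E\|Z_i\|^{p\wedge2}~.
\end{equation}
If $\|Z_i\|\le\tau$, Yurinskii's form of Bernstein's inequality states that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bern}
\Big\|\sum Z_i\Big\|\le\E\Big\|\sum Z_i\Big\|+C\Big(t\sum\E\|Z_i\|^2\Big)^{1/2}+C\tau t~.
\end{equation}
See \citet[Chapters 9 and 6]{LeTa91}.

\subsection{Proof of Proposition \ref{prop:trim}}

We first treat one group. Let $Y_1,\ldots,Y_N$ be i.i.d.\ centered elements of a separable $L^p$ space, with $\E\|Y_1\|^p=s^p$. We may assume $s>0$. Put
\[
k'=2^{-m}k~,\qquad\lambda=e^{1+t/k'}~,\qquad\tau=\lambda s(N/k')^{1/p}~,\qquad J=\{i:\|Y_i\|\le\tau\}~.
\]
We claim that each of the following holds with probability at least $1-e^{-t}$:
\begin{gather*}
N-|J|\le k'~,\qquad\qquad\frac1N\sum_{i\in J}\|Y_i\|^p\le3\lambda^{2p}s^p~,\\
\Big\|\frac1N\sum_{i\in J}Y_i\Big\|\le Cs\big((t/N)^\gamma+\lambda^2(k/N)^\beta\big)~.
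\end{gather*}
The first fails with probability at most $(e\lambda^{-p})^{k'}\le e^{-t}$, by the binomial tail bound. For the second, Chernoff's bound for variables in $[0,\tau^p]$ gives the estimate $2s^p+\tau^pt/N$, and $t/k'\le\lambda$.

For the third, let $Z_i=Y_i\IND{i\in J}$. Then $\|\E Z_i\|\le s^p\tau^{1-p}\le s(k/N)^\beta$. By \eqref{eq:type}, the centered average of the $Z_i$ has expected norm at most $CsN^{-\gamma}$. Now apply \eqref{eq:bern}, noting that $\tau t/N\le\lambda^2s(k/N)^\beta$. The remaining term $(t\E\|Z_1\|^2/N)^{1/2}$ is at most $s(t/N)^{1/2}$ if $p\ge2$. If $p<2$, it is at most $(ts^p\tau^{2-p}/N)^{1/2}\le s^p\tau^{1-p}+\tau t/N$. This proves the claim.

Define a linear map from $\mathbb R^N$ to $\mathbb R^{N+1}$ by
\[
A_Jy=\frac1N\Big(\sum_{i\in J}y_i,\ \big(k^\beta y_i\IND{i\in J}\big)_{i\le N}\Big)~.
\]
For $C_*\ge2^{m+1}$, the last two bounds show that $A_J(Y_1,\ldots,Y_N)$ has norm at most $C\rho s$ in $\ell^p(L^p)$, which is again an $L^p$ space. Moreover, if $J'\subset J$ and $|J\setminus J'|\le4k$, then
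\begin{equation}\label{eq:dual}
\frac1N\sum_{i\in J'}y_i=\langle z,A_Jy\rangle~,\qquad z=(1,-k^{-\beta}\mathbf 1_{J\setminus J'})~,\qquad\|z\|_{1/\beta}\le5^\beta~.
\end{equation}

Now fix a component $h_D$, and recall that $\|h_D\|_p\le2^mM_p$. It is measurable with respect to the product of a countably generated $\sigma$-field, so the spaces below may be taken separable. Treat the variables in $D$ one after another. At each step, condition on the groups already treated, and regard the current object as a function of the next variable with values in an $L^p$ space. This function is centered because $h_D$ is canonical. Evaluate it on the next group and apply the corresponding map $A_J$. By Fubini's theorem and the bounds above, the norm is multiplied by at most $C\rho$, except with probability $3e^{-t}$.

After $|D|$ steps we have sets $J_j^D$, $j\in D$, and an array of $\ell^p$ norm at most $CM_p\rho^{|D|}$. By \eqref{eq:dual} and H\"older's inequality,
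\[
N^{-|D|}\Big|\sum_{\prod_{j\in D}H_j}h_D\Big|\le CM_p\rho^{|D|}
\]
simultaneously for all $H_j\subset J_j^D$ with $|H_j|\ge N-4k$.

Let $G_j$ be the intersection of the sets $J_j^D$ over all $D\ni j$ with $|D|\ge q$. Then $G$ is a $k$-box. Summing over $D$ and using $|H_j|\ge N/2$ gives the bound on $U(H)$, except with probability $Ce^{-t}$. Since $t\ge1$, the factor $C$ is removed by replacing $t$ with a constant multiple of it and enlarging $C_*$.

Finally, the intersection of $G$ with any $k$-box is a $2k$-box inside $G$. Choosing $G$ in the minimum that defines $\widehat U_k$ bounds the estimator from above, and choosing it in the maximum bounds it from below. \qed

\end{document}
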